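# A convergence threshold in Relational Concept Analysis based on AOC-posets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational Concept Analysis (RCA) classifies linked objects by iterating Formal Concept Analysis. Its variant RCA-AOC keeps only the concepts that introduce an object or an attribute, and hand-built examples show that it can oscillate forever. In this paper, we ask how likely this is. We answer the question for a basic cyclic schema: $n$ objects with random nominal attributes, and a random to-one relation whose value is missing for $k$ of them. Under existential or strict universal scaling, the probability of convergence tends to 0 exactly when $k/n^{4/7}\to0$, and to 1 exactly when $k/n^{4/7}\to\infty$. The exponent does not depend on the distribution of the attributes. Under universal scaling, divergence is typical whenever $k=o(n)$. For $k\le n^{4/7-\varepsilon}$, the oscillation has period $n^{\Theta(\log n)}$, and two known ways of forcing convergence produce superpolynomially many concepts. We also show that, on every schema, sufficiently sparse random data converge with high probability under existential scaling.

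**Keywords:** Formal Concept Analysis, Relational Concept Analysis, AOC-posets, convergence, random mappings

## 1. Introduction

Formal Concept Analysis (FCA) organizes a table of objects and attributes into a lattice of concepts (Ganter and Wille, 1999). Relational Concept Analysis (RCA) extends it to linked objects, by repeatedly turning the concepts found so far into new attributes (Rouane-Hacène et al., 2013). To limit the size of the result, RCA-AOC (Dolques et al., 2013) replaces each lattice with its AOC-poset, which consists of the object-concepts and the attribute-concepts.

Dolques et al. (2026) showed that RCA-AOC need not converge. Their counterexamples are small and have period at most four. They also proved convergence when the schema has no circuit, or when the relevant objects are identified by their attributes. This leaves open what to expect from a large dataset with a cyclic schema and few attributes. Divergence could be an accident of specially arranged data, or it could be the usual outcome.

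In this paper, we study the probability that RCA-AOC converges on random data. Our main model has one context with nominal attributes and one to-one relation, like a table with a foreign key to itself. Among the $n$ objects, $k$ have no link, and each of the others points to a random object. Neither of the sufficient conditions above applies. The main result, Theorem 9, is the following classification.

| Scaling operator | $\Pr(\text{convergence})\to0$ iff | $\Pr(\text{convergence})\to1$ iff |
|---|---|---|
| $\exists$ or $\exists\forall$ | $k/n^{4/7}\to0$ | $k/n^{4/7}\to\infty$ |
| $\forall$ | $k/n\to0$ | $k/n\to1$ |

Thus a mandatory to-one relation almost always causes divergence, while a vanishing proportion of missing links restores convergence under existential scaling. The reason is that an object whose chain of links stops early permanently introduces a concept that would otherwise be temporary. We also estimate the period, show that enforcing convergence is expensive, and prove a convergence result for sparse data on arbitrary schemas.

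Section 2 recalls RCA-AOC and gives an example. Section 3 expresses divergence on a to-one relation in terms of words. Section 4 establishes the threshold. Section 5 treats periods, remedies and other schemas. Section 6 discusses related work, and Section 7 concludes. Two longer proofs are given in the appendices.

## 2. Relational Concept Analysis based on AOC-posets

### 2.1. The RCA-AOC process

A formal context is a triple $(G,M,I)$ of finite sets, where $I\subseteq G\times M$ tells which objects own which attributes. The *description* $\lambda(o)$ of an object $o$ is its set of attributes. We identify a concept with its extent.

**Definition 1 (AOC-poset).** The extent of an attribute is the set of objects that own it. The extent of an object $o$ is the intersection, within $G$, of the attribute extents that contain $o$. The AOC-poset consists of all attribute extents and object extents, ordered by inclusion.

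A relational context family consists of contexts and of relations between their object sets. Each relation $r$ carries a scaling operator, which turns a set $X$ of target objects into one of the following sets of source objects:
$$\exists r(X)=\{o: r(o)\cap X\ne\emptyset\},\quad \forall r(X)=\{o:r(o)\subseteq X\},\quad \exists\forall r(X)=\{o:\emptyset\ne r(o)\subseteq X\}.$$

**Definition 2 (RCA-AOC and its period).** Step 0 builds the AOC-posets of the initial contexts. Step $t+1$ extends each *initial* context with one scaled attribute for every outgoing relation and every extent of its target at step $t$, and builds the AOC-posets again. The *period* $\Pi$ is the least $d\ge1$ such that steps $t$ and $t+d$ have the same extents for all large $t$. The process *converges* if $\Pi=1$, and *diverges* otherwise.

### 2.2. To-one families

**Definition 3 (To-one family).** Let $\Sigma$ be a collection of at least two pairwise incomparable subsets of $M$. A to-one family consists of one context with $n$ objects, all with descriptions in $\Sigma$, and one relation, which is the graph of a partial function $f:G\to G$. The set of *roots*, where $f$ is undefined, is denoted by $R$, and $k=|R|$.

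Incomparability holds for any table of nominal attributes, since each object then owns exactly one value per column.

In a to-one family, $\exists$ and $\exists\forall$ coincide, so we mention only $\exists$. Scaling is the map
$$g(X)=f^{-1}(X)\ \text{ under }\exists,\qquad g(X)=f^{-1}(X)\cup R\ \text{ under }\forall .$$

### 2.3. A diverging example

Let $G=\{0,1,2,3\}$ and $f(i)=i+1\bmod4$. Objects $0,1,2$ own attribute $a$, and object $3$ owns $b$.

At step 1, objects $0$ and $1$ introduce the extent $\{0,1\}$, meaning "an $a$ linked to an $a$". At step 2 these objects are separated. The extent disappears, but its preimage $\{3,0\}$ is now an attribute extent. From step 3 on, the AOC-poset consists of the four singletons, the four triples, and one pair that moves around the cycle. The period is 4.

Now add objects $4$ and $5$, both owning $a$, with $f(4)=5$ and $f(5)$ undefined. Under $\exists$, object 4 introduces "an $a$ linked to an $a$" at every step from step 1 on. The four positions of the pair then accumulate, and the process converges, although the new objects are not connected to the old ones.

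## 3. Divergence on to-one families

This section turns the example into a tool for the probabilistic analysis. Let $\mathcal A$ be the family of initial attribute extents, and $E_t$ the family of extents at step $t$. Put
$$U_t(o)=\bigcap\{g^j(A): A\in\mathcal A,\ 0\le j\le t,\ o\in g^j(A)\}.$$

**Lemma 1.** *$E_t$ consists of the sets $g^j(A)$ and $g^j(U_{t-j}(o))$, for $A\in\mathcal A$, $o\in G$ and $0\le j\le t$.*

*Proof.* This is clear for $t=0$. For $t>0$, the attribute extents are the members of $\mathcal A\cup g(E_{t-1})$. By induction, they are the sets $g^j(A)$ with $j\le t$ and $g^j(U_{t-j}(o))$ with $1\le j\le t$. Every description is nonempty, and $g$ commutes with intersections of nonempty families. Hence each attribute extent is an intersection of sets $g^j(A)$ with $j\le t$. The extent of an object $o$ is therefore $U_t(o)$. ∎

We regard $\Sigma$ as an alphabet. The *word* of an object is
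$$w(o)=\lambda(o)\,\lambda(f(o))\,\lambda(f^2(o))\cdots,$$
which is finite if $o$ leads to a root. Let $W$ be the set of finite words of objects. An object with word $u\in W$ is a *prototype* of $u$.

Let $C$ be the set of objects on cycles of $f$, and $\sigma$ the permutation that $f$ induces on $C$. The *rotations* of $S\subseteq C$ are the sets $\sigma^j(S)$. Two objects of $C$ are *twins* if they have the same word. Rotations of twin classes are twin classes. For a finite nonempty word $u$, its occurrence set and its end set are
$$O(u)=\{x\in C: u\text{ is a prefix of }w(x)\},\qquad \operatorname{End}(u)=\sigma^{|u|}(O(u)).$$
Both are unions of twin classes.

**Definition 4 (Anchored set and stray word).** A nonempty subset of $C$ is *anchored* if it is one of the following:

- a twin class;
- a rotation of $A\cap C$, for some $A\in\mathcal A$;
- under $\exists$ only, a rotation of $O(v)$, for some $v\in W$.

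A word $u$ is *stray* if $O(u)$ is nonempty and not anchored. We put $\mathcal D=\{\operatorname{End}(u):u\text{ is stray}\}$.

In Section 2.3, the only stray word is $aa$, and the added object 4 is a prototype of it.

**Lemma 2.** *The period is the least $d\ge1$ with $\sigma^d(\mathcal D)=\mathcal D$. It equals 1 if and only if there is no stray word.*

*Proof.* We first compute $U_t(o)\cap C$. Let $x\in C$. If $|w(o)|>j$, then $x$ lies in all the sets $g^j(A)$ that contain $o$ exactly when $\lambda(\sigma^jx)\supseteq\lambda(f^jo)$. By incomparability, this means equality. If $|w(o)|\le j$, then under $\exists$ no set $g^j(A)$ contains $o$. Under $\forall$ they all do, and $x$ is not in all of them since $M\notin\Sigma$.

Consequently, if $|w(o)|>t$, then $U_t(o)\cap C=O(u)$, where $u$ is the prefix of $w(o)$ of length $t+1$. Otherwise, $U_t(o)\cap C$ is $O(w(o))$ under $\exists$, and is empty under $\forall$.

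The sets $U_t(o)$ decrease with $t$, so they all reach limits $U(o)$ by some step $t_0$. Let $\mathcal P$ be the finite family of all sets $g^j(A)$ and $g^j(U(o))$, for $j\ge0$. For every $X\subseteq G$,
$$g^j(X)\cap C=\sigma^{-j}(X\cap C)\quad(j\ge0),\qquad g^j(X)=g^j(X\cap C)\quad(j\ge n).$$
The first identity shows that the nonempty sets $X\cap C$ with $X\in\mathcal P$ are exactly the anchored sets. For $S\subseteq C$ and $j\ge n$, the two identities give $g^j(S)=g^{j+1}(\sigma S)$. They also show that, for nonempty $S$, we have $g^j(S)\in\mathcal P$ exactly when $S$ is anchored.

By Lemma 1, for all large $t$,
$$E_t=\mathcal P\cup\bigl\{g^{t+1}\bigl(\sigma^{s+1}(U_s(o)\cap C)\bigr):s<t_0,\ o\in G\bigr\}.$$
An empty argument contributes the constant set $g^n(\emptyset)$, and an anchored argument contributes a member of $\mathcal P$. The other arguments are exactly the members of $\mathcal D$, because a nonempty $O(u)$ with $|u|>t_0$ is a twin class. So $E_t$ is the disjoint union of a constant family and $g^{t+1}(\mathcal D)$. Since $g^{t+1}$ is injective on subsets of $C$, the first assertion follows.

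Suppose that $\sigma(\mathcal D)=\mathcal D$ and $S\in\mathcal D$. Every rotation of $S$ is an end set, so the predecessors of its members under $\sigma$ all have the same description. Hence the members of $S$ are twins, and $S$ is a twin class. This contradicts $S\in\mathcal D$. Thus $\Pi=1$ exactly when $\mathcal D$ is empty. ∎

## 4. The convergence threshold

### 4.1. Preliminaries

**Definition 5 (Random to-one family).** Fix $\Sigma$ and a probability distribution $(p_a)_{a\in\Sigma}$ with all $p_a>0$. Given $n$ and $k=k(n)$, fix $k$ roots. Draw each description according to $p$, and draw $f(o)$ uniformly in $G$ for each $o\notin R$. All draws are independent.

We write *whp* for "with probability tending to 1". Logarithms are natural. The letter $c$ denotes positive constants that depend only on $p$ and may change between occurrences. Let $p_-=\min p_a$ and $p_+=\max p_a<1$. The *weight* $\pi(u)$ of a word is the product of the probabilities of its letters.

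We use three classical facts.

* **(F1)** Two sequences with periods $\ell$ and $\ell'$ that agree on their first $\ell+\ell'$ letters are equal (Fine and Wilf, 1965).
* **(F2)** Let $\varphi\ge0$, and let $X$ be the sum of $\varphi(\text{length})$ over the cycles of a uniform permutation of $m$ points. Then $\mathbb EX=\sum_{j\le m}\varphi(j)/j$ and $\operatorname{Var}X\le\sum_{j\le m}\varphi(j)^2/j$. This follows from the factorial moments of the cycle counts (Arratia et al., 2003).
* **(F3)** The order of that permutation is $\exp((\frac12+o(1))\log^2m)$ whp (Erdős and Turán, 1965).

The next estimate is the reason why the exponent $4/7$ does not depend on $p$.

**Lemma 3.** *There are at most $c/\xi$ words of weight at least $\xi$. For $j\in\{2,4\}$ and $\tau>0$,*
$$\sum_v\pi(v)^je^{-\tau\pi(v)}\le c\,\tau^{1-j}.$$

*Proof.* The total weight of the words with $\xi/2<\pi(v)\le\xi$ is the expected number of prefixes of an infinite random word whose weight lies in this interval. This number is bounded by a constant, since each letter multiplies the weight by at most $p_+$. Both assertions follow by summing over dyadic intervals. ∎

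**Lemma 4.**

*(a) $\Pr(|C|\ge m)=\prod_{i=0}^{m-1}\bigl(1-\frac{k+i}n\bigr)$. This lies between $1-m(k+m)/n$ and $e^{-km/n}$.*

*(b) Given $C$, the permutation $\sigma$ is uniform. The permutation, the descriptions on $C$, and the links and descriptions outside $C$ are independent.*

*(c) If $|u|\le|C|$, then $\Pr(u\in W\mid C)\le2k\pi(u)$.*

*Proof.* Given $C$, the function $f$ amounts to a permutation of $C$ and a forest rooted at $C\cup R$. This gives (b). By Cayley's formula, there are $jn^{n-j-1}$ forests on $n$ vertices with $j$ prescribed roots. With $(\cdot)_m$ denoting the falling factorial,
$$\Pr(|C|=m)=\frac{(n-k)_m(m+k)}{n^{m+1}}=\frac{(n-k)_m}{n^m}-\frac{(n-k)_{m+1}}{n^{m+1}},$$
which gives (a).

For (c), let $j=|C|+k$ and $d=|u|-1$. At most $kn^d$ paths of $d$ links can end in $R$. By Cayley's formula for $j+d$ roots, each is present with probability $(1+d/j)n^{-d}\le2n^{-d}$. It then spells $u$ with probability $\pi(u)$. ∎

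In the other direction, words of large weight have prototypes. Until the end of Section 4.2, let $L=\lceil\log n/\log(1/p_+)\rceil$, so that words of length $L$ have weight at most $1/n$.

**Lemma 5.** *Let $k'=\min(k,\lfloor n^{3/4}\rfloor)$, and suppose that $\theta=1-k/n-n^{-1/8}$ is positive. There is an event $\mathcal G$, which holds whp and depends only on the trees rooted in $R$, such that every word $u$ with $|u|\le L+2$ satisfies*
$$\Pr(u\notin W,\ \mathcal G)\le\exp\bigl(-(1-p_+)\,k'\,\theta^{|u|}\,\pi(u)\bigr).$$

The proof is given in Appendix A.

### 4.2. Many missing links

We show that a shortest stray word contains a long factor that occurs four times on the cycles, and that this is unlikely.

**Lemma 6.** *Consider $\exists$. Suppose that $n^{5/9}\le k=o(n)$ and $m_0\le\sqrt n$, and let $h=\min(k,n^{2/3})$. Then*
$$\Pr(\Pi>1,\ |C|\le m_0)\le c\,m_0^4/h^3+o(1).$$

*Proof.* If $k\le n^{3/4}$, then $\theta^{L+2}\to1$. In all cases $\theta^{L+2}=n^{-o(1)}$. Hence $k'\theta^{L+2}\ge h/2$ for large $n$, and Lemma 5 gives
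$$\Pr(u\notin W,\ \mathcal G)\le e^{-ch\pi(u)}\qquad(|u|\le L+2).\tag{1}$$
Let $\xi=(\log^2n)/h$, so that $\xi\le n^{-1/2}$. By (1) and Lemma 3, the following holds whp:

(i) every word of weight at least $p_-^2\xi$ is in $W$.

Call a cycle *short* if its length is at most $2L$. Call two distinct objects of $C$ *close* if one of them is on a short cycle, or if one is the image of the other under $\sigma^d$ with $0<d<L$. We claim that, on the event $|C|\le m_0$, the following fails with probability $o(1)$:

(ii) no word of weight at most $\xi$ occurs at two close objects that are not twins.

By (F2), whp at most $\log^2n$ objects are on short cycles. Fix such a $\sigma$ and a close pair $x,y$. It suffices to consider the shortest prefix $v$ of $w(x)$ of weight at most $\xi$, which has length at most $L$. Up to exchanging $x$ and $y$, there are three cases.

* If only $x$ is on a short cycle, then $v$ occurs at $y$ with probability at most $\xi$.
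* If $y=\sigma^dx$ on a cycle that is not short, let $z$ be the first $d$ letters of $w(x)$. If $v$ occurs at $y$, it is the shortest prefix of $zzz\cdots$ of weight at most $\xi$. That prefix is independent of the first $L$ letters of $w(y)$, so the probability is again at most $\xi$.
* If both cycles are short, an occurrence at $y$ makes $w(x)$ and $w(y)$ agree on $s=\lceil\log n/(2\log(1/p_-))\rceil$ letters. For non-twins, (F1) forces one cycle to be longer than $s/2$. The $s$ equalities then involve at least $s/2$ objects, each equated with another one. They hold with probability at most $p_+^{s/4}\le n^{-c}$.

The sum over close pairs is at most $m_0(\log^2n+L)\xi+n^{-c}\log^4n=o(1)$. This proves the claim.

Now assume (i), (ii) and divergence. Let $u$ be a shortest stray word. It is not in $W$, so by (i) we can write $u=avb$, where $a,b$ are letters and $\pi(v)<\xi$. As $O(u)$ is not a twin class, $u$ occurs at two non-twins. By minimality, neither $av$ nor $vb$ is stray, so the inclusions
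$$O(u)\subseteq O(av),\qquad \sigma(O(u))\subseteq O(vb)$$
are strict. Thus $v$ has a third occurrence, preceded by $a$ and not followed by $b$. It has a fourth, followed by $b$ and not preceded by $a$. No two of these four occurrences are at twins, so by (ii) no two are close.

Given $C$ and $\sigma$ with $|C|\le m_0$, a fixed word $v$ of length at most $L$ has four pairwise non-close occurrences with probability at most $m_0^4\pi(v)^4$. Given $C$, this event is independent of $W$ and $\mathcal G$. On $\mathcal G$, words of length at most $L$ therefore contribute at most
$$\sum_{a,b,v}m_0^4\,\pi(v)^4\,e^{-ch\pi(v)}\le c\,m_0^4/h^3,$$
by (1) and Lemma 3. If $|v|>L$, its prefix of length $L$ has four such occurrences. This has probability at most $m_0^4\sum_{|z|=L}\pi(z)^4\le m_0^4/n^3=o(1)$. ∎

### 4.3. Few missing links

The converse is harder. It is not enough to find a repeated word without a prototype, since an unrelated word may have the same occurrence set up to rotation. We exclude this by working on a cycle that holds only a small fraction of $C$.

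**Lemma 7.** *Consider a sequence of random to-one families, conditioned on $C$ and $\sigma$. Suppose that $m=|C|\to\infty$, that $\sigma$ has at most $\log^2m$ cycles, and that one of them has length $\ell$ with $m^{9/10}\le\ell\le m/2$. Under $\exists$, suppose also that $k=o(\ell^{4/3})$. Then $\ell$ divides $\Pi$ with probability at least $1-c\ell/m-o(1)$.*

The proof is given in Appendix B.

**Corollary 8.** *For every $\varepsilon>0$ there is $B$ such that $\Pr(\Pi>1\mid C)\ge1-\varepsilon$ whenever $|C|\ge B$ and, under $\exists$, also $|C|^4\ge Bk^3$.*

*Proof.* Otherwise there is a sequence of counterexamples with $m=|C|\to\infty$ and, under $\exists$, $k=o(m^{4/3})$. Fix a small $\delta>0$. By (F2), with probability at least $1-1/\log(1/\delta)-o(1)$, there are at most $\log^2m$ cycles and one of them has length in $[\delta^2m,\delta m]$. Lemma 7 then gives divergence with probability at least $1-c\delta-o(1)$. For small enough $\delta$, this is a contradiction. ∎

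### 4.4. The threshold

Lemma 6 and Corollary 8 both compare $|C|^4$ with $k^3$. For $\sqrt n\le k=o(n)$, the set $C$ typically has about $n/k$ objects, and $(n/k)^4=k^3$ when $k=n^{4/7}$.

**Theorem 9 (Convergence threshold).** *Consider RCA-AOC on a random to-one family.*

*(a) Under $\exists$ or $\exists\forall$, it diverges whp if and only if $k/n^{4/7}\to0$. It converges whp if and only if $k/n^{4/7}\to\infty$.*

*(b) Under $\forall$, it diverges whp if and only if $k/n\to0$. It converges whp if and only if $k/n\to1$.*

*Proof.* By passing to subsequences, we may assume that $k/n^{4/7}\to\kappa\in[0,\infty]$ and $k/n\to\nu\in[0,1]$. If $C=\emptyset$, the process converges by Lemma 2. This event has probability $k/n$.

(a) If $\kappa=0$, then $|C|\ge n^{3/7}$ whp by Lemma 4, and Corollary 8 gives divergence whp.

If $\kappa=\infty$ and $\nu=0$, then $|C|\le n^{3/7}$ whp. Lemma 6 with $m_0=n^{3/7}$ gives convergence whp.

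If $0<\nu<1$, then $|C|$ is bounded in probability. A stray word occurs at two non-twins, so by (F1) it is shorter than $2|C|$. By Lemma 5, every fixed word is in $W$ whp. Hence whp there is no stray word. If $\nu=1$, then $C=\emptyset$ whp.

Finally, let $0<\kappa<\infty$. For fixed $\tau>0$, Lemma 4 gives $\Pr(|C|\ge\tau n^{3/7})\to e^{-\kappa\tau}$. Taking $\tau$ large, Corollary 8 bounds the probability of divergence away from 0. By Lemma 6, the probability of convergence is at least $1-e^{-\kappa\tau}-c\tau^4/\kappa^3-o(1)$. Taking $\tau$ small bounds it away from 0 too.

(b) The probability of convergence is at least $k/n$. For every fixed integer $B\ge1$, we have $\Pr(|C|\ge B)\to(1-\nu)^B$. By Corollary 8, the probability of divergence is bounded away from 0 if $\nu<1$, and tends to 1 if $\nu=0$. ∎

## 5. Periods, remedies and other schemas

### 5.1. The length of the oscillation

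Divergence can be detected by waiting for a step to repeat. This takes at least $\Pi$ steps.

**Theorem 10.** *Consider any of the three scaling operators, and fix $\varepsilon>0$.*

*(a) If $k\le n^{4/7-\varepsilon}$, then $\Pi=n^{\Theta(\log n)}$ whp.*

*(b) If $k=0$, then $\Pi=n^{(1/8+o(1))\log n}$ whp.*

*Proof.* Condition on $C$ and let $m=|C|$. By Lemma 2, $\Pi$ divides the order of $\sigma$. Thus $\log\Pi\le(\frac12+o(1))\log^2m$ whp, by (F3).

(a) We may assume that $\varepsilon<1/10$. Whp $m\ge n^{3/7}$, and then $k=o(\ell^{4/3})$ for all $\ell\ge m^{1-\varepsilon}$. The logarithm of the order of $\sigma$ is at most $\log\Pi+\sum\log\ell$, where the sum is over the cycles whose length $\ell$ does not divide $\Pi$. We bound this sum using (F2).

* Lengths below $m^{1-\varepsilon}$ contribute at most $(\frac12(1-\varepsilon)^2+o(1))\log^2m$ whp.
* Lengths above $m/\log m$ contribute $O(\log m\log\log m)$ in expectation.
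* Whp there are at most $\log^2m$ cycles. By Lemma 7, each remaining length then fails to divide $\Pi$ with probability $o(1)$. This bound is uniform, since the lemma holds along every sequence. These cycles contribute $o(\log^2m)$ in expectation.

By (F3), whp $\log\Pi\ge\frac12(1-(1-\varepsilon)^2-o(1))\log^2m$.

(b) By Lemma 4, $m=n^{1/2+o(1)}$ whp. Let $\Lambda$ be the least common multiple of the cycle lengths that are at least $\log^2m$. The other cycles contribute $O((\log\log m)^2)$ in expectation to the sum of the logarithms of the lengths. Hence, whp,
$$\log\Lambda=(\tfrac12+o(1))\log^2m.\tag{2}$$
It suffices to show that $\Lambda$ divides $\Pi$ whp.

Fix a word $u$ with $\pi(u)<p_-$, and an integer $s$ with $p_+^s<\pi(u)$. By Chebyshev's inequality, whp $|O(z)|=(\pi(z)+o(1))m$ for all words $z$ of length at most $s$. Then $O(u)$ is smaller than every nonempty set $A\cap C$. It is larger than every $O(z)$ with $|z|\ge s$, and so larger than every twin class. Since $W=\emptyset$, the word $u$ is stray. By Lemma 2, $\sigma^\Pi(\operatorname{End}(u))=\operatorname{End}(z)$ for some $z$, and necessarily $|z|<s$.

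Fix a word $z$ with $|z|<s$, a cycle of length $\ell\ge\log^2m$, and a nonzero residue $e$ modulo $\ell$. For $y$ on this cycle, the events $y\in\operatorname{End}(u)$ and $\sigma^ey\in\operatorname{End}(z)$ prescribe the letters on two different arcs. One arc has an object outside the other, so with probability at least $p_-^{s}$ exactly one event holds. There are $\Omega(\ell)$ choices of $y$ that involve pairwise disjoint sets of objects. Thus $\sigma^e(\operatorname{End}(u))$ and $\operatorname{End}(z)$ agree on the cycle with probability $e^{-\Omega(\ell)}$. A union bound over $z$, the cycle and $e$ completes the proof. ∎

### 5.2. The cost of ensuring convergence

Dolques et al. (2026) propose two remedies. The first gives each object an identifying attribute. The second, RCA-AOC-conv, never deletes a relational attribute. On our data, neither gives a small result.

**Theorem 11.** *Fix $0<\varepsilon<1$ and let $k\le n^{1-\varepsilon}$. For each scaling operator, whp both remedies return $n^{\Omega(\log n)}$ concepts. The same bound holds for RCA-AOC when it converges.*

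*Proof.* Let $A$ be the extent of an attribute that belongs to some but not all members of $\Sigma$. In each case, the final AOC-poset contains $A$ and is closed under $g$. So it has at least as many concepts as $A\cap C$ has rotations.

Whp $m=|C|\ge n^{\varepsilon/3}$. On a cycle of length $\ell$, the set $A$ is invariant under a given nontrivial rotation with probability $e^{-\Omega(\ell)}$. By a union bound, whp the number of rotations of $A\cap C$ is a multiple of $\Lambda$. Estimate (2) only requires $m\to\infty$, and gives the result. ∎

### 5.3. Sparse data on arbitrary schemas

Prototypes also give convergence for many-to-many relations and arbitrary attributes.

**Theorem 12.** *Fix any schema, with $\exists$ on every relation. Give each context $n$ objects, with descriptions drawn from a fixed distribution for that context. Let each relation $r$ contain each pair with probability $\gamma_r/n$, where $\gamma_r>0$ is fixed, and let all draws be independent. Suppose that, for each context, the sum of $\gamma_r$ over its outgoing relations is at most $\gamma<1$. Then RCA-AOC converges whp.*

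*Proof.* A *pattern* is a finite rooted tree that conforms to the schema, with relations on its edges and descriptions of positive probability on its nodes. For a pattern $T$, let $[T]$ be the set of objects of the root's context that own the attributes of the root and belong to $\exists r([T'])$ for each branch $(r,T')$ at the root. Let $T_t(o)$ be the unfolding of the data from $o$ to depth $t$.

By induction, the extent of $o$ at step $t$ is $[T_t(o)]$. Indeed, an object extent is the smallest extent containing its object. So $r(x)$ meets every extent that meets $r(o)$ exactly when it meets the extent of every member of $r(o)$.

The sets $[T_t(o)]$ decrease, and reach limits $U(o)$ by some step $t_0$. For a sequence $\mathbf r$ of relations, write $\exists\mathbf r$ for the composite scaling map. At all large steps $t$, all the sets $\exists\mathbf r(U(o))$ and $\exists\mathbf r(A)$ are present, where $A$ ranges over initial attribute extents. Every other extent has the form $\exists\mathbf r([T_s(o)])$, with $s<t_0$ and $|\mathbf r|=t-s$.

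Let $D$ be the set of objects reachable from a directed cycle of links. Long walks end in $D$, so such an extent depends only on $\mathbf r$ and $[T_s(o)]\cap D$. It therefore suffices to find, for each pattern $T$, an object $o^*$ of the same context with $U(o^*)\cap D=[T]\cap D$.

Counting cycles of length $j$ with an outgoing path of length $i$ gives $\mathbb E|D|=O(\sum_{i,j}\gamma^{i+j})=O(1)$. Fix $B$ and suppose that $|D|\le B$. As $D$ is closed under links, $[T]\cap D$ depends only on $T$ and on the structure induced on $D$. There are finitely many such structures, each with finitely many subsets. So a finite list of patterns, depending only on $B$ and the model, realizes all the sets $[T]\cap D$ in every context.

For a fixed pattern $T'$, the number of connected components of the data isomorphic to $T'$ has mean $\Theta(n)$ and variance $o(n^2)$. Indeed, distinct overlapping copies exclude each other, and disjoint copies are asymptotically independent. Hence whp each listed $T'$ is a component, whose root $o^*$ has $U(o^*)=[T']$. Letting $B\to\infty$ completes the proof. ∎

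## 6. Related work

**Convergence of RCA.** AOC-posets go back to Godin and Mili (1993). Lattice-based RCA always converges (Rouane-Hacène et al., 2013), and Euzenat (2025) describes its output as a least fixed point. The closest work is that of Dolques et al. (2026). They identified the mechanism used here, in which a vanished object-concept leaves attributes that keep circulating. They also asked which operators and data conditions favour divergence. Theorems 9 and 12 give a probabilistic answer. We know of no earlier analysis of RCA-AOC on random data.

**Random contexts.** Average-case results in FCA concern a single table, for instance its number of concepts (Sakurai, 2021; arXiv:2612.13217, 2026). They involve no relational iteration.

**Automata and random mappings.** The sets $U_t(o)$ are analogous to the classes of Moore's algorithm, whose average behaviour was studied by Bassino et al. (2009). The constant $1/8$ is that of the order of a random mapping (Harris, 1973), and Theorem 10(b) shows that the period of RCA-AOC attains it. Theorem 11 follows the idea of De Felice and Nicaud (2013), who used (F3) to show that determinizing a reversed random automaton is generically superpolynomial. The patterns $T_t(o)$ are the depth-bounded most specific concepts of Küsters and Molitor (2002). The count of tree components is that of Erdős and Rényi (1960).

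**Combinatorics on words.** End sets come from the subword automaton of Blumer et al. (1985). The word $v$ in Lemma 6 is a bispecial factor (Cassaigne, 1997). Karlin and Ost (1988) studied the longest word common to several random sequences. Its length depends on the letter distribution, a dependence that we avoid by ranking words by weight.

## 7. Conclusion

This paper determined when RCA-AOC is likely to converge on a random to-one relation. Under existential and strict universal scaling, the change occurs at $n^{4/7}$ missing links, for every nondegenerate distribution of nominal attributes. Under universal scaling, no sublinear number of missing links helps. Well below the threshold, the period is superpolynomial. Convergence itself does not guarantee a small result, as Theorem 11 shows.

The threshold is proved only for one context, one relation and incomparable descriptions. We have not determined it for nested descriptions, for several to-one relations, or for many-to-many relations with mean out-degree close to 1. We have also not computed the probability of convergence when $k$ is a constant multiple of $n^{4/7}$, beyond showing that it stays away from 0 and 1.

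## Appendix A. Proof of Lemma 5

Choose $R'\subseteq R$ of size $k'$. Let $\mathcal G$ be the event that at most $n^{7/8}$ objects reach $R'$ in at most $L+2$ links. The expected number of these objects is at most $k'(L+3)$, so $\mathcal G$ holds whp.

Write $u=a_s\cdots a_1$ and explore backwards from $R'$:
$$S_1=\{o\in R':\lambda(o)=a_1\},\qquad S_{i+1}=\{o\notin R:f(o)\in S_i,\ \lambda(o)=a_{i+1}\}.$$
The members of $S_i$ have the word $a_i\cdots a_1$. Thus the sets are disjoint, and $u\notin W$ implies $S_s=\emptyset$. Let $\mathcal G_i$ be the event $|S_1|+\dots+|S_i|\le n^{7/8}$. Then $\mathcal G\subseteq\mathcal G_s\subseteq\dots\subseteq\mathcal G_1$.

Condition on values of $S_1,\dots,S_i$ that satisfy $\mathcal G_i$. At least $\theta n$ non-root objects lie outside these sets. Their pairs $(f(o),\lambda(o))$ are independent, and are conditioned only to avoid the sets $S_j\times\{a_{j+1}\}$ with $j<i$. Each therefore joins $S_{i+1}$ with probability at least $p_{a_{i+1}}|S_i|/n$. For $0<z\le1$, with the convention $0^0=1$, this gives
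$$\mathbb E\bigl[(1-z)^{|S_{i+1}|}\mid S_1,\dots,S_i\bigr]\le e^{-\theta p_{a_{i+1}}z|S_i|}\le(1+\theta p_{a_{i+1}}z)^{-|S_i|}.$$

Define $z_s=1$ and $1/z_i=1+1/(\theta p_{a_{i+1}}z_{i+1})$. Let $Y_i=(1-z_i)^{|S_i|}\mathbf 1_{\mathcal G_i}$. The last inequality gives $\mathbb EY_{i+1}\le\mathbb EY_i$, so
$$\Pr(u\notin W,\ \mathcal G)\le\mathbb EY_s\le\mathbb EY_1\le e^{-k'p_{a_1}z_1}.$$
Finally,
$$\frac1{z_1}=\sum_{i=1}^s\prod_{j=2}^i\frac1{\theta p_{a_j}}\le\frac1{1-p_+}\prod_{j=2}^s\frac1{\theta p_{a_j}}.$$
Hence $p_{a_1}z_1\ge(1-p_+)\theta^s\pi(u)$. ∎

## Appendix B. Proof of Lemma 7

Let $Z$ be the cycle of length $\ell$. We identify it with $\mathbb Z/\ell\mathbb Z$, so that $\sigma$ adds 1. We look for a word $u$ whose occurrence set is a pair in $Z$, such that no rotation of this pair is the occurrence set of another word. Throughout, $m$ is large.

**Parameters.** Let $\xi=\omega\ell^{-4/3}$, where $\omega\to\infty$ so slowly that $\omega\le\log m$ and, under $\exists$, $k\xi\to0$. Then
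$$\ell^4\xi^3\to\infty,\qquad m\xi\le m^{-1/5}\log m.$$
In this appendix, put
$$L=\Bigl\lceil\frac{3\log m}{\log(1/p_+)}\Bigr\rceil,\qquad \beta=\Bigl\lfloor\frac{\log m}{10\log(1/p_-)}\Bigr\rfloor,\qquad \eta=p_+^\beta\le m^{-c}.$$
Every word of weight at most $m^{-1/2}$ has length at least $5\beta$.

Let $V_0$ be the set of words of weight at most $\xi$ whose proper prefixes all have weight greater than $\xi$. Every infinite word has exactly one prefix in $V_0$, so the weights of $V_0$ sum to 1. These weights lie in $(p_-\xi,\xi]$, and the lengths lie in $[5\beta,L-4]$.

Let $V$ consist of the words of $V_0$ in which no factor of length $\beta$ occurs twice. In a random word, two given positions start the same factor of length $\beta$ with probability at most $\eta$, as one sees by exposing the letters from left to right. So $V$ has total weight at least $1-L^2\eta\ge1/2$.

**Step 1: occurrences outside $Z$.** For $|z|\le L$, let $q(z)$ be the probability that $z$ has no occurrence in $C\setminus Z$. On an arc of $2L$ objects, let $X$ count the occurrences of $z$ that start in the first half. Two occurrences at distance $e<|z|$ have probability at most $\pi(z)p_+^e$. Therefore
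$$\mathbb EX=L\pi(z),\qquad \mathbb EX^2\le L\pi(z)\,(c+L\pi(z)),\qquad \Pr(X>0)\ge\frac{L\pi(z)}{c+L\pi(z)}.$$
The set $C\setminus Z$ contains at least $m/(4L)-\log^2m\ge m/(5L)$ disjoint such arcs. Hence $q(z)\le\exp(-cm\min(\pi(z),1/L))$. By Lemma 3 and the convergence of $\sum_z\pi(z)^2$,
$$\sum_{|z|\le L}\pi(z)^2q(z)\le c/m.\tag{3}$$
By a union bound, the following event also holds whp:

$\mathcal F$: every word of weight greater than $m^{-1/2}$ occurs in $C\setminus Z$.

**Step 2: configurations.** Fix distinct letters $a,b$. Let $I_1,\dots,I_4$ be the arcs of $\lfloor\ell/100\rfloor$ objects starting at $0$, $\lfloor\ell/20\rfloor$, $\lfloor\ell/4\rfloor$ and $\lfloor\ell/2\rfloor$. For $\mathbf x\in I_1\times\dots\times I_4$ and $v\in V$, let $H(\mathbf x,v)$ be the event that the following four words occur.

| Starting position | $x_1-2$ | $x_2-2$ | $x_3-2$ | $x_4-2$ |
|---|---|---|---|---|
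| Word | $aa\,v\,aa$ | $ba\,v\,ab$ | $aa\,v\,ba$ | $ab\,v\,aa$ |

We then call $(\mathbf x,v)$ a *configuration*. The four occupied arcs are its *windows*, and the other objects of $C$ are *free*. Given $H(\mathbf x,v)$, the free objects still have independent descriptions with law $p$.

Put $u=ava$. This word occurs in windows 1 and 2. Each proper factor of $u$ is a factor of $av$ or $va$, so it also occurs in window 3 or 4.

Let $N$ be the number of configurations. Then $\mathbb EN\ge c\ell^4\sum_{v\in V}\pi(v)^4\ge c\ell^4\xi^3\to\infty$.

**Step 3: concentration of $N$.** Condition on $H(\mathbf x,v)$, and consider the configurations $(\mathbf y,v')$. The letters starting at any one $y_i$ determine $v'$. Let $J=\{i:|y_i-x_i|\le L\}$.

If $J=\emptyset$, the conditioning has no effect. These configurations contribute at most $\mathbb EN$ to the conditional expectation of $N$.

If $1\le|J|\le3$, determine $v'$ from an index in $J$. Each index outside $J$ then costs a factor of at most $\xi$. The contribution is $O(\sum_{j=1}^3L^j(\ell\xi)^{4-j})=o(1)$.

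Suppose that $|J|=4$ and $\mathbf y\ne\mathbf x$. We claim that, for some $i$, the occurrence of $v'$ at $y_i$ covers at least $\beta$ free objects. Otherwise, for every $i$, all but at most $\beta+3$ of its letters lie in the occurrence of $v$ at $x_i$. Since $|v'|\ge5\beta$, for any two indices there is a block of $\beta$ consecutive positions of $v'$ that falls inside $v$ at both. As $v\in V$, the difference $e=y_i-x_i$ is then the same for all $i$.

* If $e>0$, the letters at $y_1-1$ and $y_4-1$ are the same letter of $v$.
* If $e<0$, the letters at $x_1-1$ and $x_4-1$ are the same letter of $v'$.

In both cases the table requires these letters to be $a$ and $b$. So $e=0$, a contradiction, and the claim holds.

For a given $i$, determine $v'$ from another index. The $\beta$ free letters then match with probability at most $\eta$. So this last case contributes $O(L^4\eta)=o(1)$.

Altogether, $\mathbb E[N\mid H(\mathbf x,v)]\le\mathbb EN+1+o(1)$, uniformly in $(\mathbf x,v)$. Hence $\operatorname{Var}N\le(1+o(1))\mathbb EN$, and $N>\mathbb EN/2$ whp.

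**Step 4: few configurations are spoiled.** Let $d=x_2-x_1$. Call a configuration *spoiled* if $\mathcal F$ fails or one of the following holds:

1. the operator is $\exists$ and $u\in W$;
2. $O(u)\ne\{x_1-1,x_2-1\}$;
3. $O(z)=\{y,y+d\}$ for some word $z\ne u$ and some $y\in Z$.

We condition on $H(\mathbf x,v)$, which affects neither $\mathcal F$ nor $W$. By Lemma 4(c), event 1 has probability at most $2k\xi=o(1)$ under $\exists$.

For event 2, the positions at which $u$ would cover $|u|$ distinct free objects contribute at most $m\xi=o(1)$. There are $O(L\log^2m)$ other positions, lying near a window or on a cycle shorter than $L$. A further occurrence at such a position must cover at least $\beta$ distinct free objects. On a cycle shorter than $\beta$, it would create a repeated factor of length $\beta$ in $v$. Near a window, with fewer than $\beta$ free objects, its copy of $v$ would share at least $\beta$ positions with the copy at some $x_i$. The two copies would then coincide, which the table excludes for $i=3,4$. These positions thus contribute $O(\eta L\log^2m)=o(1)$.

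For event 3, suppose first that the occurrence of $z$ at $y$ meets window 1. The first and last letters of this window differ from the letters $d$ positions further on, so the occurrence avoids both. Then $z$ is a proper factor of $u$ and has a third occurrence, which is impossible. So the occurrence at $y$ avoids window 1.

Call $y$ *near* if one of the arcs of $L$ objects starting at $y$ or $y+d$ meets a window. There are $O(L)$ near positions. On $\mathcal F$, the word $z$ has weight at most $m^{-1/2}$, so $|z|\ge\beta$. The $\beta$ disjoint pairs $\{y+i,\,y+d+i\}$, for $0\le i<\beta$, must each carry equal letters. By the choice of $I_1,\dots,I_4$, translation by $d$ sends windows 2, 3 and 4 to free objects. So each pair contains a free object, and near positions contribute $O(L\eta)=o(1)$.

If $y$ is not near, the two arcs are free and disjoint. A word with $|z|>L$ requires them to carry the same letters, which has probability at most $m^{-3}$. A given word with $|z|\le L$ occurs at $y$ and $y+d$, and nowhere outside $Z$, with probability $\pi(z)^2q(z)$. By (3), all these positions together contribute at most $c\ell/m$.

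The expected number of spoiled configurations is therefore at most $(c\ell/m+o(1))\mathbb EN$. By Markov's inequality and Step 3, an unspoiled configuration exists with probability at least $1-c\ell/m-o(1)$.

**Step 5: conclusion.** Take an unspoiled configuration. The pair $O(u)$ is not a twin class, because its two occurrences of $u$ are followed by different letters. It is not a rotation of a set $A\cap C$, because on $\mathcal F$ every letter occurs outside $Z$. Under $\exists$, it is not a rotation of $O(z)$ with $z\in W$, because events 1 and 3 fail. Hence $u$ is stray.

By Lemma 2, $\sigma^\Pi(\operatorname{End}(u))=\operatorname{End}(z)$ for some word $z$. Then $O(z)$ is a rotation of $O(u)$, so $z=u$, because event 3 fails. Thus translation by $\Pi$ preserves a pair at distance $d$ in $\mathbb Z/\ell\mathbb Z$. Since $0<2d<\ell$, it cannot exchange the two points. It fixes them, so $\ell$ divides $\Pi$. ∎
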